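# LINEAR AND SUPERLINEAR CONVERGENCE OF DIFFERENTIAL DYNAMIC PROGRAMMING WITH QUASI-NEWTON STAGE SOLVERS

Claude

*Autonomous unpublished manuscript*

**Abstract** Ohno proposed to treat a large stage of differential dynamic programming by Broyden's method, with secants taken while the state is held fixed. This paper asks whether superlinear convergence survives, for smooth programs with a nondegenerate solution. With Broyden's update in one stage and Newton's method in the others, the algorithm is locally R-superlinearly convergent if and only if a certain coupling matrix is a multiple of the identity. Otherwise an open set of initial data, accumulating at the exact data, gives exactly linear convergence, and this holds for every bounded rank-one secant update. On a convex program in two variables it happens from almost every direction, even with the exact initial Jacobian. In contrast, Powell's symmetric update of the Hessian blocks gives local Q-superlinear convergence of the primal variables. It may use the fixed-state steps as secant directions in all stages but the last, provided that the last stage is exact or is updated along its residual.

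## 1. Introduction

Differential dynamic programming (D.D.P.) [9] replaces one large Newton system by a sequence of small ones. Ohno [11] extended it to nonlinear programs whose objective is nested and whose constraints are accumulated in a state variable. His backward pass applies a solver to the Kuhn-Tucker equations of each stage with the state held fixed. His forward pass then corrects the result by linear feedback. He proved that stage solvers of order greater than one give R-superlinear convergence when the feedback gains are computed from the stage Jacobians. Factorizing a large Jacobian is expensive, so he also proposed [11, Section 5] to use Broyden's method [2] in such a stage, and to take the gain from Broyden's matrix as well. No rate was proved for this variant.

The classical theory suggests that the rate is superlinear and that the choice of update is unimportant. Broyden, Dennis and Moré [3] proved local superlinear convergence for both Broyden's update and Powell's symmetric update [12]. That theory, however, rests on secants along the steps actually made [5], and such secants are also used by the blockwise methods in [7, 8, 15]. Sen and Yakowitz [14] report a superlinear rate for a different quasi-Newton D.D.P. In Ohno's variant the secant covers only the feedforward part of the step, while the matrix also determines the feedback part. I know of no analysis of this situation. The closest negative results are those of Byrd [4] and Yuan [16] on reduced Hessian methods, where two-step superlinear convergence is still retained.

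It is shown here that the two updates behave differently. With a rank-one update the stage solver can become exact on every residual it meets, so that it stops learning, while a wrong gain keeps reproducing that residual. Symmetry and the second-order sufficient condition exclude this in stages whose constraints do not involve the state.

Sections 2 and 3 describe the problem and the algorithms. Section 4 treats rank-one updates and Section 5 symmetric updates. Section 6 gives three examples, and Section 7 contains the proofs.

## 2. The Problem and Its Stage Equations

Let $x_n\in R^{k_n}$ and $s_n\in R^m$. The problem of [11] is

$$\text{(P)}\qquad \text{minimize }\ \xi_1(x_1,\xi_2(x_2,\dots,\xi_N(x_N)\dots))$$
$$\text{subject to }\ s_0=0,\quad s_n=\sigma_n(s_{n-1},x_n),\quad h_n(x_n)\le0\quad(n=1,\dots,N),\quad s_N\le0,$$

where $\xi_n$ is nondecreasing in its second argument. Gradients are column vectors, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the Frobenius norm. Put $X_n=(x_n,\lambda_n)$ for $n<N$ and $X_N=(x_N,\lambda_N,\mu)$. With $F_{n+1}$ denoting the local optimal value of the stages after $n$, the stage Lagrangians are

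$$L_n(X_n,s)=\xi_n(x_n,F_{n+1}(\sigma_n(s,x_n)))+\lambda_n^Th_n(x_n)\qquad(n<N),$$
$$L_N(X_N,s)=\xi_N(x_N)+\lambda_N^Th_N(x_N)+\mu^T\sigma_N(s,x_N).$$

The stage equations are $T_n(X_n,s)=0$. Here $T_n=(\nabla_xL_n,\ \mathrm{Diag}(\lambda_n)h_n)$, and $T_N$ has the further rows $\mathrm{Diag}(\mu)\sigma_N$. The rows other than $\nabla_xL_n$ are called the *constraint rows*. The following conditions are assumed throughout.

(A$_1$) The functions $\xi_n$, $\sigma_n$ and $h_n$ are of class $C^4$.

(A$_2$) At the solution $X^*$, each stage problem satisfies the Kuhn-Tucker conditions, linear independence of the active constraint gradients, strict complementarity and the second-order sufficient condition.

Condition (A$_2$) is the regularity assumption of [11], and is read recursively from $n=N$ downwards. It makes $\partial T_n/\partial X_n$ nonsingular at the solution [11, Lemma 1]. The implicit function theorem then gives a local solution $X_n^*(s)$ and a $C^4$ function $F_n$ with $\nabla F_n(s)=\Gamma_n(X_n^*(s),s)$, where $\Gamma_n=\nabla_sL_n$. Define, at the solution,

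$$J_n=\frac{\partial T_n}{\partial X_n},\qquad K_n=\frac{\partial T_n}{\partial s},\qquad S_n=\frac{\partial\Gamma_n}{\partial X_n},\qquad Q_n=\frac{\partial\Gamma_n}{\partial s}.$$

Then $\nabla^2F_n(s^*_{n-1})=Q_n-S_nJ_n^{-1}K_n$.

## 3. Differential Dynamic Programming with Secant Updates

Let $X$ be the current iterate and $\{s_n\}$ its trajectory. Stage $n<N$ receives a triple $(\tilde F_{n+1},\tilde p_{n+1},\tilde V_{n+1})$. In its objective, in $T_n$ and in $\Gamma_n$, replace $F_{n+1}(s')$ and $\nabla F_{n+1}(s')$ by

$$\tilde F_{n+1}+\tilde p_{n+1}^T(s'-s_n)\quad\text{and}\quad\tilde p_{n+1}+\tilde V_{n+1}(s'-s_n),\tag{3.1}$$

respectively. Call the resulting functions $\tilde\xi_n$, $\tilde T_n$ and $\tilde\Gamma_n$. For $n=N$ nothing needs replacing. Let $\tilde J_n,\tilde K_n,\tilde S_n,\tilde Q_n$ be the corresponding Jacobians at $(X_n,s_{n-1})$, and let $A_n$ and $A_n'$ be two substitutes for $\tilde J_n$.

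**Step 1:** For $n=N,\dots,1$, compute the *feedforward step* $y_n=-A_n^{-1}\tilde T_n(X_n,s_{n-1})$ and

$$\tilde F_n=\tilde\xi_n(X_n+y_n,s_{n-1}),\quad \tilde p_n=\tilde\Gamma_n(X_n+y_n,s_{n-1}),\quad \tilde V_n=\tilde Q_n-\tilde S_n(A_n')^{-1}\tilde K_n .$$

**Step 2:** Put $s_0^+=0$. For $n=1,\dots,N$, compute the *feedback step* $v_n=-(A_n')^{-1}\tilde K_n(s_{n-1}^+-s_{n-1})$ and

$$X_n^+=X_n+y_n+v_n,\qquad s_n^+=\sigma_n(s_{n-1}^+,x_n^+).$$

A *Newton stage* has $A_n=A_n'=\tilde J_n$. Write $e=X-X^*$, and let a superscript $k$ count iterations.

**Remark 1.** The formulas in [11] differ from Step 1 by $O(|e|^2)$ in $\tilde F_n,\tilde p_n$ and by $O(|e|)$ in $\tilde V_n$, which does not change the linearized iteration. They also transpose some terms, which is immaterial for $m=1$. Here $\tilde V_n$ is always the derivative of $\tilde\Gamma_n$ along the feedback law. The theorems refer to Steps 1 and 2. In Example 1 below the two descriptions coincide exactly.

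To specify what is approximated, put $H_N=L_N(\cdot,s_{N-1})$ and, for $n<N$,

$$H_n(X_n)=\xi_n(x_n,\tilde F_{n+1})+\tau_n\tilde p_{n+1}^T\sigma_n(s_{n-1},x_n)+\lambda_n^Th_n(x_n).$$

The number $\tau_n$ is the derivative of $\xi_n$ in its second argument, frozen at the current point. Let $\hat T_n$ be $T_n$ with $\nabla_xL_n$ replaced by $\nabla_xH_n$, and let $\hat J_n$ be its Jacobian. The difference $\tilde J_n-\hat J_n$ lies in the $xx$-block, has rank at most $m+1$, and vanishes for $n=N$. It is kept exact in both of the following variants.

**Rank-one stage.** The matrices $A_n$ and $A_n'$ are $\tilde J_n$ with $\hat J_n$ replaced by $B^k$ and $B^{k+1}$, where

$$B^{k+1}=B^k+(z-B^ky_n)c^T,\qquad z=\hat T_n(X_n+y_n)-\hat T_n(X_n),\qquad c^Ty_n=1.\tag{3.2}$$

The update is *bounded by $\Lambda$* if always $|c||y_n|\le\Lambda$. Apart from this, $c$ may depend on the whole history. Broyden's update is $c=y_n/|y_n|^2$. For $n=N$ it gives Steps 1-1 to 1-4 of [11], which are written there in terms of $-(B^k)^{-1}$.

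**Symmetric stage.** The matrices $A_n$ and $A_n'$ are $\tilde J_n$ with only $\nabla_x^2H_n$ replaced by symmetric matrices $B_n^k$ and $B_n^{k+1}$. For a *probe* $u\in R^{k_n}$, let $z=\nabla_xH_n(x_n+u)-\nabla_xH_n(x_n)$, with the multipliers fixed. Put $g=z-B_n^ku$ and apply Powell's update

$$B_n^{k+1}=B_n^k+\frac{gu^T+ug^T}{|u|^2}-\frac{u^Tg}{|u|^4}\,uu^T.\tag{3.3}$$

The probe of a rank-one stage is $y_n$. In both variants the update is skipped if the probe is zero.

## 4. Rank-One Updates

Fix a stage $n\ge2$. Add $\pi^T(s-s_{n-1}^*)$ to $F_n(s)$ and solve the first $n-1$ stages again, locally. Let $R_n$ be the derivative of the resulting state $s_{n-1}$ with respect to $\pi$ at $\pi=0$. Define the *coupling matrix*

$$\Omega_n=J_n^{-1}K_nR_nS_n .\tag{4.1}$$

It describes a round trip. An error in stage $n$ changes the reported gradient, the earlier stages respond by changing the state, and this moves the solution of stage $n$.

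Let $\hat J_n^*$ be the value of $\hat J_n$ at the solution. The algorithm is *locally R-superlinearly convergent* if $|e^k|^{1/k}\to0$ for all $(X^0,B^0)$ near $(X^*,\hat J_n^*)$.

**Theorem 1.** Suppose that (A$_1$) and (A$_2$) hold, that stage $n$ is a rank-one stage, and that the others are Newton stages.

(i) Suppose that $\Omega_n$ is not a multiple of the identity, and let $\Lambda\ge1$. There is an open set of pairs $(X^0,B^0)$, with $(X^*,\hat J_n^*)$ in its closure, on which every update (3.2) bounded by $\Lambda$ gives

$$\lim_{k\to\infty}|e^{k+1}|/|e^k|\in(0,1).$$

(ii) If $\Omega_n$ is a multiple of the identity, then Broyden's update gives local R-superlinear convergence.

The proof is in Section 7. The rank of $\Omega_n$ is at most $m$, and the last stage has more than $m$ unknowns. Hence the following holds.

**Corollary 1.** With Broyden's update in the last stage and Newton's method elsewhere, the algorithm is locally R-superlinearly convergent if and only if $\Omega_N=0$.

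For a separable program, $\sigma_N(s,x)$ is $s$ plus a function of $x$, and $\Omega_N=0$ means $\mathrm{Diag}(\mu^*)R_N=0$. Thus local superlinear convergence requires that the earlier stages' use of each binding resource be insensitive to prices, to first order.

## 5. Symmetric Updates

A superscript $x$ denotes the $x$-part of a stage vector.

**Theorem 2.** Suppose that (A$_1$) and (A$_2$) hold. Let each stage $n<N$ be a Newton stage or a symmetric stage with probe $y_n^x$. Let the last stage be a Newton stage or a symmetric stage with probe $\nabla_xL_N(X_N,s_{N-1})$. There are $\varepsilon_0,C>0$ such that, if

$$\varepsilon=|e^0|+\sum_n\|B_n^0-\nabla_x^2H_n^*\|\le\varepsilon_0,$$

where the sum is over the symmetric stages, then $x^k\to x^*$ Q-superlinearly and

$$|x^k-x^*|\le(C\varepsilon/\sqrt k)^k\,|x^0-x^*|\qquad(k\ge1).\tag{5.1}$$

Moreover $|e^{k+1}|\le C\varepsilon|x^k-x^*|$, so the multipliers converge R-superlinearly.

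**Remark 2.** Let $D$ be the error of a stage matrix. A step $d$ leaves the residual $-Dd$, and the next probe $u$ responds to that residual. The updates make $Du$ small relative to $u$. What has to be small is $u^TDd$, and symmetry turns this into $(Du)^Td$. A transposed secant condition along the residual is also the basis of the adjoint Broyden method [13].

## 6. Examples

**Example 1.** Consider

$$\text{minimize }\ \tfrac12(x_1-1)^2+\exp(-x_2)\quad\text{subject to }\ x_1+x_2\le0 .$$

The solution is $X^*=(x_1^*,x_2^*,\mu^*)=(0,0,1)$. Use Broyden's update in the last stage, and let $B^0$ be the exact Jacobian at the starting point, as prescribed in [11].

**Theorem 3.** There are a proper algebraic subset $\mathcal E$ of $R^3$ and a rational function $\Theta$, finite and nonzero outside $\mathcal E$, with the following property. For $\omega\notin\mathcal E$ and all sufficiently small $\varepsilon>0$, the iterates for Example 1 from $X^0=X^*+\varepsilon\omega$ satisfy

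$$\lim_{k\to\infty}|e^{k+1}|/|e^k|=|\Theta(\omega)|\,\varepsilon+O(\varepsilon^2)>0 .$$

For instance, $\Theta(1,-1,0)=1/2$.

**Example 2.** Let $x=(x_1,x_2,x_3)\in R\times R^2\times R$, and minimize $\frac12|x-\mathbf 1|^2$ subject to $\mathbf 1^Tx\le0$, where $\mathbf 1$ is a vector of ones. Then $x^*=0$ and $\mu^*=1$. Let stages 1 and 3 be Newton stages. Stage 2 has no multipliers, so the two variants differ only in the update formula. For small $\kappa>0$, start from

$$X^0=X^*+\frac{\kappa^2}{4}(-3,5,1,-3,3),\qquad B^0=I+\kappa\begin{pmatrix}4&2\\2&1\end{pmatrix}.$$

Powell's update converges superlinearly by Theorem 2. Section 7 shows that Broyden's update, from the same symmetric matrix, converges linearly with ratio $\kappa/4+O(\kappa^2)$.

**Example 3.** The last probe in Theorem 2 cannot be replaced by $y_N^x$. In Example 1, use a symmetric last stage with that probe, and start from $(\varepsilon,-\varepsilon,1)$ with the exact value $B_2^0=\exp\varepsilon$. The constraint row is exact, so $x_1+x_2=0$ and $y_2^x=0$ at every iteration. The matrix is therefore never updated, and

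$$x_1^{k+1}=x_1^k-\frac{x_1^k-1+\exp x_1^k}{1+\exp\varepsilon}.$$

For small $\varepsilon>0$ these iterates are positive and tend to zero with ratio $\tanh(\varepsilon/2)$.

## 7. Convergence Proofs

Let $D_n$ and $D_n'$ be the errors of the matrices used in $A_n$ and $A_n'$. They are measured from $\hat J_n^*$ in a rank-one stage. In a symmetric stage they are measured from $\nabla_x^2H_n^*$ and padded with zeros where necessary. In a Newton stage they are zero. Thus $(D,D')=(D^k,D^{k+1})$ in iteration $k$.

For the moment regard $D$ and $D'$ as free parameters near zero. All quantities in Steps 1 and 2 are then $C^2$ functions of $(X,D,D')$. At $X=X^*$ all steps vanish, $\tilde F_n$ and $\tilde p_n$ are exact, and $\tilde V_n=\nabla^2F_n+O(\|D'\|)$. The sign $\doteq$ denotes equality up to $O(|e|^2)$, uniformly in $D$ and $D'$. The letter $C$ denotes various constants independent of $k$.

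Put $\delta_n=X_n-X_n^*(s_{n-1})$. The map from $e$ to $(\delta_1,\dots,\delta_N)$ is triangular and is a local diffeomorphism. Let $\chi_n=(\varphi_n,\pi_n)$ be the errors at $s_{n-1}$ of the models (3.1) for $F_n$ and $\nabla F_n$. Let $\chi_n^+=(\varphi_n^+,\pi_n^+)$ be the errors of the *same* models at $s_{n-1}^+$. Terms with index $N+1$ are zero.

The first lemma linearizes the iteration, in the spirit of [1].

**Lemma 1.** There are constant matrices $E_n$, $G_n$ and vectors $b_n$, with the constraint rows of $E_n$ zero, such that

$$\tilde T_n(X_n,s_{n-1})\doteq J_n\delta_n+E_n\chi_{n+1},\tag{7.1}$$
$$J_n\delta_n^++E_n\chi_{n+1}^+\doteq-D_ny_n-D_n'v_n,\tag{7.2}$$
$$\pi_n^+\doteq S_n\delta_n^++G_n\chi_{n+1}^+,\tag{7.3}$$
$$\varphi_n^+\doteq\varphi_n\doteq b_n^T(\delta_n+y_n)^x+\tau_n^*\varphi_{n+1},\tag{7.4}$$
$$|\chi_n|\le C\big(|\delta_n+y_n|+|\chi_{n+1}|+\|\tilde V_{n+1}-\nabla^2F_{n+1}(s_n^*)\|\,|y_n^x|+|e|^2\big).\tag{7.5}$$

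If the constraint rows of $D_n$ vanish, then $b_n^T(\delta_n+y_n)^x\doteq0$.

**Proof:** The functions $\tilde T_n$ and $\tilde\Gamma_n$ are $T_n$ and $\Gamma_n$ with the model errors added to $F_{n+1}$ and $\nabla F_{n+1}$. Let $E_n$ and $G_n$ be their derivatives with respect to these errors, at the solution. Expansion gives (7.1), and shows that the left side of (7.2) is $\tilde T_n(X_n^+,s_{n-1}^+)$ to first order. With $\Delta s=s_{n-1}^+-s_{n-1}$,

$$\tilde T_n(X_n^+,s_{n-1}^+)\doteq\tilde T_n+\tilde J_n(y_n+v_n)+\tilde K_n\Delta s=(\tilde J_n-A_n)y_n+(\tilde J_n-A_n')v_n .$$

Since $A_n-\tilde J_n=D_n+O(|e|)$, and similarly for $A_n'$, (7.2) follows. Next,

$$\tilde p_n+\tilde V_n\Delta s=\tilde p_n+\tilde Q_n\Delta s+\tilde S_nv_n\doteq\tilde\Gamma_n(X_n^+,s_{n-1}^+),$$

and subtracting $\nabla F_n(s^+_{n-1})$ gives (7.3).

A displacement $\Delta=O(|e|)$ of the state changes the value error of a model by $O(|e|^2)$, and its gradient error by $(\tilde V-\nabla^2F)\Delta+O(|e|^2)$. Expanding the definitions of $\tilde F_n$ and $\tilde p_n$ therefore gives (7.4) and (7.5), with $b_n$ the $x$-gradient of the stage objective at the solution.

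Finally, if the constraint rows of $D_n$ vanish, then those of $J_n(\delta_n+y_n)$ are $O(|e|^2)$ by (7.1). By stationarity, $b_n^T(\delta_n+y_n)^x$ is minus the sum of the active ones.

For a stage with probe $u\neq0$, put $\eta_{n,k}=|D_n^ku|/|u|$. Otherwise put $\eta_{n,k}=0$. Let $\eta_k^2=\sum_n\eta_{n,k}^2$. The next lemma is the bounded deterioration argument of [3].

**Lemma 2.** Suppose that all updates are Broyden's or Powell's, and that $|e^0|+\|D^0\|\le\varepsilon$ with $\varepsilon$ sufficiently small. Then

$$|e^{k+1}|\le\tfrac12|e^k|,\qquad\|D^k\|\le C\varepsilon,\qquad\sum_k\eta_k^2\le C\varepsilon^2,\qquad\|D^{k+1}-D^k\|\le C(\eta_k+|e^k|).$$

**Proof:** For $D=D'=0$, downward induction in (7.2)–(7.4) gives $\delta_n^+\doteq0$ and $\chi_n^+\doteq0$. By smoothness, for general parameters,

$$|e^+|\le C(\|D\|+\|D'\|+|e|)\,|e|.\tag{7.6}$$

Each probe $u$ is $O(|e^k|)$, and $z$ differs by $O(|e^k||u|)$ from the exact matrix applied to $u$. Put $\Pi_u=I-uu^T/|u|^2$. Then $D_n^{k+1}$ is $D_n^k\Pi_u+O(|e^k|)$ for Broyden's update and $\Pi_uD_n^k\Pi_u+O(|e^k|)$ for Powell's. These estimates hold successively for $n=N,\dots,1$, so all parameters remain small during the pass. They give the last assertion and

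$$\|D^{k+1}\|\le(\|D^k\|^2-\eta_k^2)^{1/2}+C|e^k|.$$

Together with (7.6), this proves the first two assertions by induction. Squaring and summing proves the third.

Now assume the setting of Theorem 1, and drop the index $n$ from $J,K,S,R,\Omega,D,y,v$. Let $\delta(e)$ and $\ell(e)$ be the linear parts of $\delta_n$ and $s_{n-1}-s_{n-1}^*$.

For $j>n$, downward induction with Lemma 1 shows that $\tilde V_j=\nabla^2F_j+O(|e|)$ and that $\delta_j+y_j$, $\delta_j^+$, $\chi_j$ and $\chi_j^+$ are $O(|e|^2)$. Therefore

$$y\doteq-(J+D)^{-1}J\delta(e),\qquad v\doteq-(J+D')^{-1}K\,\ell(e^+-e),\tag{7.7}$$
$$\delta(e)+y\doteq-J^{-1}Dy,\qquad\delta(e^+)\doteq-J^{-1}(Dy+D'v).\tag{7.8}$$

For $j<n$, (7.2)–(7.4) have constant coefficients and determine $\delta_j^+$ and $\chi_j^+$ linearly from $\chi_n^+$. When $\chi_n^+=(0,\pi)$, they are the linearized optimality conditions of the problem defining $R$. Also $\pi_n^+\doteq S\delta(e^+)$, and $\varphi_n^+$ is to first order a fixed linear function of $Dy$. Hence there are constant matrices $P$ and $P'$ such that

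$$e^+\doteq P\delta(e^+)+P'Dy,\qquad\delta(Pa)=a,\qquad\ell(Pa)=RSa\quad\text{for all }a.\tag{7.9}$$

For an additive objective the values $\tilde F_j$ do not affect the steps, and $P'=0$.

The next lemma shows that a stall is stable.

**Lemma 3.** Let $|a|=1$, $w^Ta=0$ and $\gamma=w^T\Omega a\ne0$. Let the update be bounded by $\Lambda$. For $\kappa>0$ put

$$t_k=a^T\delta(e^k),\qquad\hat e_k=e^k/t_k,\qquad Z_k=J^{-1}D^k/\kappa,\qquad\beta_k=|e^k|/\kappa .$$

There is $\iota_0>0$, depending only on (P), $a$, $w$ and $\Lambda$, such that if $t_0\neq0$ and

$$\iota=|\hat e_0-Pa|+\|Z_0-aw^T\|+\beta_0+\kappa<\iota_0,$$

then $|e^{k+1}|/|e^k|$ tends to a limit $\kappa(|\gamma|+O(\iota))\in(0,1)$.

**Proof:** Let $\rho\ge\iota$ be small, and assume inductively that $t_k\ne0$ and

$$|\hat e_k-Pa|+\|Z_k-aw^T\|\le\rho\qquad(k\le k_0).\tag{7.10}$$

The constants below are independent of $\rho$, $\kappa$ and $k_0$.

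Let $\hat y_k$ and $\hat v_k$ be the linear parts of $y$ and $v$, evaluated at $\hat e_k$ with parameters $(D^k,D^{k+1})$. Thus $\hat y_k=-(I+\kappa Z_k)^{-1}\delta(\hat e_k)=-a+O(\rho)$, and $Z_k\hat y_k=O(\rho)$. Since $z=\hat J_n^*y+O(|e^k||y|)$, the update gives

$$Z_{k+1}=Z_k-Z_k\hat y_k\hat c_k^T+O(\beta_k),\qquad Z_{k+1}\hat y_k=O(\beta_k),\tag{7.11}$$

where $\hat c_k=t_kc$ satisfies $|\hat c_k|\le2\Lambda$. By (7.6), successively $\beta_{k+1}\le\beta_k/2$, so $\sum\beta_k\le2\iota$. Also $Z_{k+1}=aw^T+O(\rho)$, and $\hat v_k=\Omega a+O(\rho)$ by (7.7) and (7.9). Consequently

$$q_k:=-(Z_k\hat y_k+Z_{k+1}\hat v_k)=-\gamma a+O(\rho).$$

Put $\Pi=I-aa^T$ and $\nu_k=|Z_k\hat y_k|$. Equations (7.8) and (7.9) give

$$t_{k+1}/t_k=\kappa(a^Tq_k+O(\beta_k))\ne0,\tag{7.12}$$
$$\delta(\hat e_{k+1})=a+\frac{\Pi q_k}{a^Tq_k}+O(\beta_k),\qquad\hat e_{k+1}=P\delta(\hat e_{k+1})+O(\nu_k+\beta_k).\tag{7.13}$$

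Let $\Delta^e_k,\Delta^\delta_k,\Delta^Z_k,\Delta^\Pi_k$ be the norms of the increments, from $k$ to $k+1$, of $\hat e_k$, $\delta(\hat e_k)$, $Z_k$ and $\Pi Z_k$. For $k=0$ these numbers and $\nu_0$ are $O(\iota)$, by the estimates just made with $\rho=\iota$. For $k\ge1$, (7.11) gives

$$Z_k\hat y_k=Z_k(\hat y_k-\hat y_{k-1})+O(\beta_{k-1}),$$

and $|\hat y_k-\hat y_{k-1}|\le C(\Delta^\delta_{k-1}+\kappa\Delta^Z_{k-1})$. Using $\|\Pi Z_k\|\le\rho$, one obtains

$$\nu_k+\Delta^Z_k\le C(\Delta^\delta_{k-1}+\rho\Delta^Z_{k-1}+\beta_{k-1}),$$
$$\Delta^\Pi_k\le C(\rho\Delta^\delta_{k-1}+\rho\Delta^Z_{k-1}+\beta_{k-1}).$$

The vectors $\hat y_k,\hat v_k,q_k$ are Lipschitz functions of $(\hat e_k,Z_k,Z_{k+1})$, while $\Pi Z_k$, $\Pi Z_{k+1}$ and $\Pi q_k$ are $O(\rho)$. Taking differences in (7.13) therefore gives

$$\Delta^\delta_k\le C\big(\Delta^\Pi_{k-1}+\Delta^\Pi_k+\rho(\Delta^e_{k-1}+\Delta^Z_{k-1}+\Delta^Z_k)+\beta_{k-1}\big),$$
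$$\Delta^e_k\le C(\Delta^\delta_k+\nu_k+\nu_{k-1}+\beta_{k-1}).$$

Sum these four inequalities up to $k_0$, and denote the sums by omitting the index. For small $\rho$, the first and fourth give $\nu+\Delta^Z+\Delta^e\le C(\Delta^\delta+\iota)$. The second and third then give $\Delta^\delta\le C(\rho\Delta^\delta+\iota)$. Fix $\rho$ so that $C\rho\le1/2$. All the sums are then $O(\iota)$, uniformly in $k_0$.

For small $\iota_0$ this proves (7.10) for $k_0+1$, and hence for all $k$. It also shows that $\hat e_k$ and $Z_k$ converge to limits within $O(\iota)$ of $Pa$ and $aw^T$. The conclusion follows from (7.12).

**Proof of Theorem 1:** (i) Choose a unit vector $a$ which is not an eigenvector of $\Omega$. There is then $w\perp a$ with $w^T\Omega a\ne0$. The initial data which satisfy the hypothesis of Lemma 3 for some $\kappa$ form an open set. For all small $\kappa$ this set contains $e^0=\kappa^2Pa$, $D^0=\kappa Jaw^T$.

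(ii) Let $\Omega=\alpha I$, and for $k\ge1$ put $\vartheta_k=(\eta_{k-1}+\eta_k+|e^{k-1}|)\,|e^{k-1}|$. By Lemma 2, $\vartheta_k=o(|e^{k-1}|)$. Applying (7.9) in iterations $k-1$ and $k$ gives

$$J^{-1}K\,\ell(e^{k+1}-e^k)=\alpha\,\delta(e^{k+1}-e^k)+O(\vartheta_k).$$

Write $D'=D^{k+1}$. Since $J^{-1}D'(J+D')^{-1}=(J+D')^{-1}D'J^{-1}$, (7.7) and (7.8) yield

$$\delta(e^{k+1})=\alpha(J+D')^{-1}D'\delta(e^{k+1}-e^k)+O(\vartheta_k).$$

The secant equation gives $D'y=O(|e^k|^2)$, so $D'\delta(e^k)=O(\vartheta_k)$ by (7.8). As $D'$ is small, $\delta(e^{k+1})=O(\vartheta_k)$. By (7.9), $|e^{k+1}|=o(|e^{k-1}|)$, which implies R-superlinear convergence.

**Proof of Theorem 2:** Lemma 2 applies. Fix $k$, and put

$$r=|x^k-x^*|,\qquad\zeta_k=\eta_k+\eta_{k+1}+(\varepsilon|e^k|)^{1/2}.$$

Note that $|e^k|\le\zeta_k$. Let $\simeq$ denote equality up to $O(\zeta_kr)$. The aim is to prove $x^{k+1}\simeq x^*$.

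First the remainders in Lemma 1 must be sharpened. The function $\tilde T_n$ is affine in the multipliers, and the multiplier columns of $A_n$ are exact. Hence, if $x=x^*$, Step 1 gives $X_n+y_n=X_n^*$ for all nearby multipliers, and $X^+=X^*$. A $C^2$ function which vanishes for $x=x^*$ differs from its linear part by $O(|e||x-x^*|)$. It follows that in iteration $k$

$$|y_n^x|+|v_n|\le Cr,\qquad|e^{k+1}|\le C\varepsilon r,\qquad\varphi_n^+=O(|e^k|r),$$

and that (7.2) and (7.3) hold with remainder $O(|e^k|r)$. In iteration $k+1$ every remainder is $O(|e^{k+1}|^2)=O(|e^k|r)$.

From here on, $\chi_n^+$ refers to iteration $k$. The symbols $\delta_n,\chi_n,y_n,A_n,\tilde T_n$ and the probe $u$ refer to iteration $k+1$. We prove by downward induction that

$$\delta_n^x\simeq0,\qquad\chi_n^+\simeq0,\qquad\chi_n\simeq0 .\tag{7.14}$$

Put $d=x_n^{k+1}-x_n^k$, so that $|d|\le Cr$. By the last assertion of Lemma 2, $D_n^k$ may be replaced by $D_n^{k+1}$ in (7.2), with error $O(\zeta_kr)$. With (7.1) and the induction hypothesis, this gives

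$$\tilde T_n\simeq J_n\delta_n\simeq-(D_n^{k+1}d,\ 0).\tag{7.15}$$

The constraint rows of $\tilde T_n$ are even $O(|e^k|r)$, because those of $E_n$ vanish. By symmetry,

$$|u^TD_n^{k+1}d|=|(D_n^{k+1}u)^Td|\le C\eta_{k+1}|u|\,r.\tag{7.16}$$

In a Newton stage, (7.15) gives $\tilde T_n\simeq0$ at once. In a symmetric last stage, $u$ is the first block of $\tilde T_N$. Multiplying that block of (7.15) by $u^T$ gives $|u|^2\le C\zeta_kr|u|$, so again $\tilde T_N\simeq0$. In both cases $\delta_n\simeq0$ and $y_n\simeq0$.

In a symmetric stage $n<N$, write $y_n=(u,y^\lambda)$. Up to $O(|e^{k+1}|)$, the matrix $A_n$ is $J_n$ with its $xx$-block replaced by a matrix $W=\nabla_x^2L_n^*+O(\varepsilon)$. Thus $A_ny_n=-\tilde T_n$ gives

$$Wu+\sum_jy_j^\lambda\nabla h_n^{j*}\simeq D_n^{k+1}d.\tag{7.17}$$

By strict complementarity, the constraint rows give $u^T\nabla h_n^{j*}=O(|e^k|r)$ for active $j$, and $y_j^\lambda=O(|e^k|r)$ for inactive $j$. Since $|y_n|\le C\varepsilon r$, each product $y_j^\lambda u^T\nabla h_n^{j*}$ is $O(\zeta_k^2r^2)$. For small $\varepsilon$, the second-order sufficient condition implies

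$$|u|^2\le C\,u^TWu+C'\sum_{j\text{ active}}(u^T\nabla h_n^{j*})^2$$

with positive constants $C,C'$. Multiply (7.17) by $u^T$ and use (7.16). The result is $|u|^2\le C(\zeta_kr|u|+\zeta_k^2r^2)$, so $u\simeq0$. Then $J_n(\delta_n+y_n)\simeq(J_n-A_n)y_n\simeq0$.

In all cases, therefore, $\delta_n+y_n$, $y_n^x$ and $\delta_n^x$ are $\simeq0$. Moreover $S_n\delta_n\simeq0$, because for $n<N$ the matrix $S_n$ acts on the $x$-part only. Now (7.3) and (7.5) complete the proof of (7.14).

Since $x_n^{k+1}-x_n^*=\delta_n^x+O(|s_{n-1}^{k+1}-s_{n-1}^*|)$, upward induction gives

$$|x^{k+1}-x^*|\le C\zeta_k|x^k-x^*|.$$

By Lemma 2, $\sum_k\zeta_k^2\le C\varepsilon^2$. Hence $\zeta_k\to0$. As in [10], the inequality of arithmetic and geometric means gives $\prod_{j<k}\zeta_j\le(C\varepsilon^2/k)^{k/2}$, which proves (5.1).

**Proof of Theorem 3:** In Example 1, $T_2=(\mu-\exp(-x_2),\ \mu(s+x_2))$. Therefore

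$$J=\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad J^{-1}K=\begin{pmatrix}1\\-1\end{pmatrix},\qquad S=(0\ \ 1),\qquad R=-\tfrac12,$$

and $\delta(e)=(e_1+e_2,\ e_3-e_1)$ for $e=(e_1,e_2,e_3)$.

Suppose that $\bar\delta_0=\delta(\omega)\ne0$. Then $D^0=O(\varepsilon)$, $y=-\varepsilon\bar\delta_0+O(\varepsilon^2)$ and $z-B^0y=O(\varepsilon^2)$. The new error is an analytic function of $(e,D,D')$, and by (7.6) it has no constant or linear terms. Thus for $k=1$

$$e^k=\varepsilon^{k+1}(\bar e_k+O(\varepsilon)),\qquad J^{-1}D^k=\varepsilon(\bar Z_k+O(\varepsilon)),\tag{7.18}$$

where $\bar e_1$ and $\bar Z_1$ are rational in $\omega$, with denominator $|\bar\delta_0|^2$. As long as $\bar\delta_k=\delta(\bar e_k)\ne0$, Broyden's update and (7.7)–(7.9) carry (7.18) from $k$ to $k+1$, with

$$\bar Z_{k+1}=\bar Z_k\Big(I-\frac{\bar\delta_k\bar\delta_k^T}{|\bar\delta_k|^2}\Big),\quad\bar\delta_{k+1}=\bar Z_k\bar\delta_k-\bar Z_{k+1}J^{-1}K\ell(\bar e_k),\quad\bar e_{k+1}=P\bar\delta_{k+1}.\tag{7.19}$$

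Suppose that $\bar\delta_0,\dots,\bar\delta_5$ are nonzero. As in Gay's analysis of Broyden's method [6], the ranges of the error matrices are nested. The $2\times2$ matrix $\bar Z_2$ annihilates $\bar\delta_1$, so its range is spanned by a unit vector $a$. Both $\bar\delta_3$ and $\bar\delta_4$ lie in this range. Hence $\bar Z_4=aw^T$ with $w\perp a$, and

$$\bar\delta_5=\Theta\,\bar\delta_4,\qquad\Theta=-w^T\Omega a\ne0 .$$

Lemma 3 now applies from iteration 4, with $\kappa=\varepsilon$ and $\iota=O(\varepsilon)$, and gives the stated limit.

The vectors $\bar\delta_k$ and the number $\Theta$ are rational in $\omega$. It remains to find one $\omega$ at which $\bar\delta_0,\dots,\bar\delta_5$ are nonzero. Take $\omega=(1,-1,0)$, for which $\bar\delta_0=(0,-1)$. Direct calculation gives

$$y=(0,\ \exp\varepsilon-1),\qquad B^1=B^0=\begin{pmatrix}\exp\varepsilon&1\\1&0\end{pmatrix},\qquad\tilde p_2=\tilde V_2=\exp\varepsilon,$$

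and $e^1=\frac{\varepsilon^2}{4}(1,-1,-1)+O(\varepsilon^3)$. With $a=(0,1)^T$ and $w=(1,0)^T$, this says $\bar Z_1=aw^T$ and $\bar e_1=-\frac12Pa$. Since $w^T\Omega a=-\frac12$, (7.19) gives $\bar\delta_{k+1}=\frac12\bar\delta_k\ne0$ for all $k\ge1$. This proves the theorem.

**Verification of Example 2:** In stage 2, $\hat J_2^*=I$, $J=I+\mathbf{11}^T$, $K=S^T=\mathbf 1$ and $R=-3/4$. Thus $\Omega=-\frac14\mathbf{11}^T$. With $a=(1,0)^T$, the initial data are $e^0=\kappa^2Pa$ and $J^{-1}D^0=\kappa\,a\,(2\ \ 1)$. Broyden's update and (7.7)–(7.9) give

$$J^{-1}D^1=\kappa(aw^T+O(\kappa)),\qquad e^1=\kappa^3(\tfrac94Pa+O(\kappa)),\qquad w=(0,1)^T.$$

Lemma 3 applies from iteration 1, with $\gamma=-1/4$ and $\iota=O(\kappa)$.

## 8. Conclusion

A method which is superlinear on a single stage need not remain so inside D.D.P. once its matrix also supplies the feedback gain. For Broyden's update in one stage, the coupling matrix (4.1) decides whether local superlinear convergence holds. In the last stage, where [11] recommends that update, it holds only if the coupling vanishes. Powell's symmetric update retains superlinear convergence with the fixed-state secants in all earlier stages at once, provided that the last stage is exact or is probed along its residual.

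Two questions are left open. Linear convergence has been proved on an open set for every problem with nonscalar coupling, but from almost every direction only for Example 1, and I do not know whether it is typical in larger stages. Also, for $n<N$ the low-rank term containing $\tilde V_{n+1}$ has been kept exact. If it is included in the secant approximation, the matrix being learned moves with the later stages, and Lemma 2 no longer applies.
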